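# Measuring eigenvector dynamics: exact removal of the noise bias and optimal rates at any rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the principal angles between the leading eigenspaces, of dimensions $P\le Q$, of two unknown $N\times N$ covariance matrices can be measured from $2T$ independent Gaussian observations of each. When the observations are paired into complex vectors, noise causes no bias in any function of the eigenspaces that is holomorphic on a ball containing the sample eigenspaces. Suppose that both spectra have relative gap at least $g\le 1/3$ and effective dimension at most $R$, and that $n=g^2T$ exceeds a constant times $R$. We then recover every angle to accuracy $\sigma=(RP)^{1/4}/\sqrt n$, and the angles on average to accuracy $\sigma/\ln(2P)$. If the angles stay away from $\pi/2$, we recover the Allez–Bouchaud distance $D$ to accuracy $\sqrt{D/(Pn)}+\sqrt{R/P}/n$. For $2Q\le R\le N$, all three rates are minimax optimal up to constants.

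---

The eigenvalue distribution of a large covariance matrix can be estimated from data that are too few to determine the matrix itself [1]. For eigenvectors, much of the theory concerns the forward problem, which is to predict how noise distorts them [2–4]. This paper treats the inverse problem: two populations are observed through noise, and one asks by how much their true eigenspaces differ. Here are two settings where this matters.

The first is risk control. Allez and Bouchaud [2,3] compared the leading eigenspaces of stock covariance matrices in two periods, through the singular values of an overlap matrix and a distance $D$ built from them. Assuming fixed eigenvectors, they computed the contribution of noise to $D$ to second order. The observed value was larger, which points to a genuine rotation. Its size remains to be measured. This is harder, because the noise need not be small and the true eigenvalues are unknown.

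The second is the search for structure shared by two data sets [5–7]. Shared directions correspond to vanishing principal angles. Noise makes the sample angles positive, and one needs to know how finely the true ones can be resolved.

We use the following model. In each of two independent windows $w=0,1$, one observes independent centred Gaussian vectors $r(1),\dots,r(2T)\in\mathbb R^N$ with covariance $\mathbf C_w$. Let $V_0$ be spanned by the top $P$ eigenvectors of $\mathbf C_0$, and $V_1$ by the top $Q$ eigenvectors of $\mathbf C_1$, with $1\le P\le Q<N$. Let $W_w$ be a real orthonormal frame of $V_w$. The overlap matrix $\mathbf G=W_1^\top W_0$ has singular values $s_i=\cos\theta_i$, where $\theta_1\le\dots\le\theta_P$ are the principal angles. The distance of [2] is
$$D=D(V_0,V_1)=-\frac1P\sum_i\ln s_i .$$

Fix $0<g\le1/3$ and $R\ge Q$. We call the pair $(\mathbf C_0,\mathbf C_1)$ *admissible* if the decreasing eigenvalues of each matrix satisfy, with $p=P$ and $p=Q$ respectively,
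$$\lambda_p>0,\qquad \lambda_{p+1}\le(1-g)\lambda_p,\qquad \sum_j\min(1,\lambda_j/\lambda_p)\le R .$$
Neither $\lambda_1/\lambda_p$ nor $N$ is restricted, so a dominant market mode and $N\gg T$ are allowed. Throughout,
$$n=g^2T,\qquad \sigma=\frac{(RP)^{1/4}}{\sqrt n}.$$

The measurement has three steps.

1. In each window, form $z(t)=[r(2t-1)+\mathrm i\,r(2t)]/\sqrt2$ and $\mathbf E_w=T^{-1}\sum_t z(t)z(t)^\dagger$. Let $\hat V_w\subset\mathbb C^N$ be the leading eigenspace of $\mathbf E_w$, of dimension $P$ or $Q$.
2. Choose an orthonormal basis $\phi_j$ of $\hat V_w$ with $\phi_j^\top\phi_k=\kappa_j\delta_{jk}$ and $\kappa_j\ge0$. It exists by the Takagi factorization of a complex symmetric matrix. Let $\hat U_w$ have columns $\phi_j/\sqrt{\kappa_j}$.
3. Using transposes rather than adjoints, set
$$\hat{\mathbf G}=\hat U_1^\top\hat U_0,\qquad \hat M=\hat{\mathbf G}^\top\hat{\mathbf G},\qquad \hat D=-\frac1{2P}\ln|\det\hat M| .$$

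If some $\kappa_j$ vanishes, the estimators may be defined arbitrarily. Let $\tilde\theta_i=\arccos\sqrt{m_i}$, where $m_1\ge\dots\ge m_P$ are the eigenvalues of $\operatorname{Re}\hat M$ clipped to $[0,1]$.

The construction rests on an exact identity. We identify a real subspace with its complexification, and define angles between complex subspaces by the Hermitian product. Let $a_w$ be the largest angle between $\hat V_w$ and $V_w$. Let $\mathbb E_*$ be the expectation conditional on all the angles between $\hat V_w$ and $V_w$, for $w=0,1$.

**Theorem 1.** *Assume only that $\lambda_p>\lambda_{p+1}$ in both windows and that $T\ge Q$.*

*(a) Let $0<a\le\pi/2$. Let $F$ be holomorphic on the pairs of complex subspaces, of dimensions $P$ and $Q$, whose largest angles with $V_0$ and $V_1$ respectively are less than $a$. On the event $a_0,a_1<a$,*
$$\mathbb E_*F(\hat V_0,\hat V_1)=F(V_0,V_1).$$
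*In particular, $\mathbb E_*\operatorname{tr}f(\hat M)=\sum_if(s_i^2)$ for every entire $f$, on the event $a_0,a_1<\pi/4$.*

*(b) If $P=Q$, then*
$$\mathbb E_*D(\hat V_0,\hat V_1)\le D(V_0,V_1)+D(\hat V_0,V_0)+D(\hat V_1,V_1),$$
*with equality on the event $a_0+\theta_P+a_1<\pi/2$.*

Part (b) is an exact counterpart, for complex returns, of the rule in [2] that the noise contributions of two windows add. The main result is the following pair of matching bounds.

**Theorem 2.** *For each $\alpha\in(0,1)$ there is a constant $K$ such that, whenever $n\ge KR$, each of the following holds with probability at least $1-\alpha$ for every admissible pair.*

*(a) Every angle is recovered:*
$$\max_i|\tilde\theta_i-\theta_i|\le K\sigma .$$

*(b) The estimators $\hat\theta_i$ defined below from $\hat M$, $\sigma$ and $\alpha$ satisfy*
$$\frac1P\sum_i|\hat\theta_i-\theta_i|\le\frac{K\sigma}{\ln(2P)} .$$

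*(c) If $s_P\ge s_*>0$, and $K$ is also allowed to depend on $s_*$, then*
$$|\hat D-D|\le K\left(\sqrt{\frac{D}{Pn}}+\frac1n\sqrt{\frac RP}\right).$$

**Theorem 3.** *Let $2Q\le R\le N$. There is an absolute constant $c>0$ such that, for any estimator, each of the following errors occurs with probability at least $1/3$ for some admissible pair. In (a)–(c) we assume $n\ge R$.*

*(a) The largest error on the angles is at least $c\sigma$.*

*(b) The average error on the angles is at least $c\sigma/\ln(2P)$.*

*(c) Given $D_*\in[\sqrt{R/P}/n,1]$, the error on $D$ is at least $c\big(\sqrt{D_*/(Pn)}+\sqrt{R/P}/n\big)$, for a pair with $D\le D_*$ and $s_P\ge1/2$.*

*(d) If instead $n\le cR$, the error on $\theta_P$ is at least $\pi/4$.*

For comparison, the minimax root mean square angle between an eigenspace and its estimate is of order $\sqrt{R/n}$ [8]. The formula of [2] predicts a bias of order $R/n$ in the uncorrected distance, for a two-level spectrum with $P=Q$.

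The difference is clearest when $g$ is fixed and $P,Q,R,T$ are proportional to $N$, within the hypotheses of both theorems. The eigenspaces cannot then be estimated consistently, and neither can the largest angle between them. Yet the distribution of the angles is measured to accuracy $1/\ln N$, and $D$ to accuracy $1/N$.

Earlier bias corrections cover linear functionals of one eigenvector [9], smooth functionals when $N\le T^{\gamma}$ with $\gamma<1$ [10], and traces $\operatorname{tr}f(\mathbf C_0)h(\mathbf C_1)$ when $N\propto T$ [11]. The last class contains $\sum_is_i^2$, but not $D$ or the angle distribution. The closest rates are those of Thépaut and Verzelen [12] for the singular values of a matrix in additive white noise. The fourth-root scale and a logarithmic gain appear there. Theorem 3(a)–(c) is proved by reduction to their model, and part (b) uses moment matching as in [12,13]. Fitting a spectrum to estimated moments is the method of [1]. Stefanski [14] removed bias in the Gaussian location model by adding imaginary noise, and related benefits of non-Hermitian data matrices appear in [15]. To our knowledge, the mean value property of complex sample eigenspaces and the rates above are new.

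Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Gradients are taken in the Frobenius metric.

***Complex returns carry no bias.*** We prove Theorem 1. A subspace whose largest angle with $V_w$ is below $\pi/2$ is the range of $W_w+Z_w$, for a unique complex matrix $Z_w$ with $W_w^\top Z_w=0$. This is a holomorphic chart, and the singular values of $Z_w$ are the tangents of the angles.

Let $\Pi=W_wW_w^\top$ and $|\zeta|=1$. The unitary matrix $\Pi+\zeta(1-\Pi)$ commutes with $\mathbf C_w$. Since $z(t)$ is circular Gaussian with covariance $\mathbf C_w$, this matrix preserves the law of the data. It changes the coordinate $Z_w$ of $\hat V_w$ into $\zeta Z_w$, and leaves the angles with $V_w$ unchanged. So under $\mathbb E_*$ we may multiply $Z_0$ and $Z_1$ by arbitrary phases. The function $\zeta\mapsto F(\zeta Z_0,\zeta Z_1)$ is holomorphic near the closed unit disc, and its mean on the circle is $F(0,0)$. This proves the first identity.

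For $\|Z_w\|<1$, use the binomial series to define the holomorphic matrices
$$U_w=(W_w+Z_w)(1+Z_w^\top Z_w)^{-1/2},\qquad M=U_0^\top U_1U_1^\top U_0. \tag{1}$$
Both $U_w$ and $\hat U_w$ are frames of $\hat V_w$ that are orthonormal for the bilinear form. Hence $\hat U_w=U_wO_w$ with $O_w^\top O_w=1$, and
$$\hat M=O_0^{-1}MO_0. \tag{2}$$
Since $M(0)=\mathbf G^\top\mathbf G$, the statement about $\operatorname{tr}f(\hat M)$ follows.

For (b) we may assume $a_0,a_1,\theta_P<\pi/2$, since otherwise the right side is infinite. Orthonormalizing $W_w+Z_w$ for the Hermitian product gives
$$D(\hat V_0,\hat V_1)=D(\hat V_0,V_0)+D(\hat V_1,V_1)-\frac1P\ln|q(1)|,$$
where $q(\zeta)=\det[(W_1+\bar\zeta Z_1)^\dagger(W_0+\zeta Z_0)]$ is a polynomial in $\zeta$. By Jensen's formula, the mean of $\ln|q|$ on the circle is at least $\ln|q(0)|=-PD$. Equality holds if $q$ has no zero in the disc. At a zero, the two subspaces would have largest angle $\pi/2$. The largest angle obeys the triangle inequality [16], so this is impossible when $a_0+\theta_P+a_1<\pi/2$. ∎

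***Fluctuations of the complex eigenspaces.*** In the proof of Theorem 2, $K$ and $c$ are positive constants that depend only on $\alpha$ and may change from line to line. The required lower bound on $n/R$ is chosen last. We discard a bounded number of events of probability at most $\alpha$, and rescale $\alpha$ at the end.

**Lemma 1.** *There are random matrices $Z=(Z_0,Z_1)$, with $W_w^\top Z_w=0$, such that:*

1. *with probability at least $1-\alpha$, $\hat V_w$ is the range of $W_w+Z_w$ for both $w$;*
2. *$\|Z_w\|\le\epsilon:=K_1\sqrt{R/n}$ always, where $K_1\ge1$ depends only on $\alpha$;*
3. *$Z$ has the same law as $\bar Z$, and as $\zeta Z$ for $|\zeta|=1$;*
4. *$Z$ is a $(K/\sqrt n)$-Lipschitz function of a standard Gaussian vector.*

*Proof.* Work in one window and normalize $\lambda_p=1$. Let $L$ equal $\mathbf C^{1/2}$ on $V$ and the identity on $V^\perp$. For Hermitian $\Delta$ with $\|\Delta\|\le g/100$, consider $\mathbf E=\mathbf C+L\Delta L$.

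The quadratic form of $\mathbf E$ is at least $1-g/4$ on unit vectors of $V$, and at most $1-3g/4$ on unit vectors of $V^\perp$. Also $L^2\le\mathbf C+1$, which gives $\mathbf E+1\ge L^2/2$. By the min-max principle, the decreasing eigenvalues $e_j>0$ of $\mathbf E+1$ satisfy $e_j/e_i\le1-g/4$ for $i\le p<j$.

Let $\hat\Pi$ project on the leading $p$ eigenvectors of $\mathbf E$. For a variation $d\Delta$, put
$$\Lambda=(\mathbf E+1)^{-1/2}L\,d\Delta\,L(\mathbf E+1)^{-1/2}.$$
Then $\|\Lambda\|\le2\|d\Delta\|$ in both norms. In the eigenbasis of $\mathbf E$, the diagonal blocks of $d\hat\Pi$ vanish, and for $i\le p<j$,
$$(d\hat\Pi)_{ji}=\frac{\sqrt{e_ie_j}}{e_i-e_j}\Lambda_{ji}=\sum_{k\ge0}e_j^{k+1/2}\Lambda_{ji}\,e_i^{-k-1/2}.$$
Summing the geometric series gives $\|d\hat\Pi\|\le16\|d\Delta\|/g$ in both norms. In particular $\|\hat\Pi-\Pi\|\le0.16$. The coordinate
$$Z(\Delta)=(1-\Pi)\hat\Pi W(W^\top\hat\Pi W)^{-1}$$
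is therefore $(K/g)$-Lipschitz in both norms, and $Z(0)=0$.

For the data, $\Delta=XX^\dagger-L^{-1}\mathbf CL^{-1}$, where $X$ has columns $L^{-1}z(t)/\sqrt T$. The matrix $L^{-1}\mathbf CL^{-1}$ has norm 1 and trace at most $R$. We use the following result of [17]: for a Gaussian covariance of norm 1 and trace $\rho$, the sample covariance of $T$ observations has expected error at most an absolute constant times $\sqrt{\rho/T}+\rho/T$ in operator norm. Apply it to the stacked real and imaginary parts. By Markov's inequality, with probability at least $1-\alpha/2$,
$$\|\Delta\|\le\delta:=K\sqrt{R/T}\le g/100 .$$

To define $Z$ everywhere, replace $X$ by its nearest point in $\{\|X\|\le2\}$, in Frobenius distance. Then replace the resulting $\Delta$ by its nearest Hermitian point in $\{\|\Delta\|\le\delta\}$. Nothing changes on the event above. Both maps are contractions, and both respect complex conjugation and the action of $\Pi+\zeta(1-\Pi)$. Finally, $X$ is $T^{-1/2}$-Lipschitz in the underlying Gaussian variables, and $X\mapsto XX^\dagger$ is 4-Lipschitz on $\{\|X\|\le2\}$. The four properties follow. ∎

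For $F$ holomorphic near the convex set $\{\|Z_w\|\le\epsilon\}$, property 3 gives $\mathbb EF(Z)=F(0)$. The Gaussian Poincaré and concentration inequalities then give
$$\mathbb E|F(Z)-F(0)|^2\le\frac Kn\,\mathbb E|\nabla F(Z)|^2, \tag{3}$$
$$\Pr\big(|F(Z)-F(0)|>u\big)\le4\exp\!\big(-cnu^2/\sup|\nabla F|^2\big). \tag{4}$$
Neither bound contains a bias term.

*Remark (moving eigenvalues).* Lemma 1, and hence Theorem 2, allows the covariance to vary inside a window. Suppose the two returns of pair $t$ share a covariance $\mathbf C(t)$ that commutes with $\Pi$. Suppose also that the time average is $\mathbf C$ and that $\mathbf C(t)\le2\mathbf C$. Apart from constants, only the bound on $\Delta$ needs a new argument. For an independent copy $X'$, Jensen's inequality and the rotation $(X\pm X')/\sqrt2$ give $\mathbb E\|\Delta\|\le2\mathbb E\|XX'^\dagger\|$. By Jensen's inequality again, this does not decrease when every $\mathbf C(t)$ is replaced by $2\mathbf C$. The product is then an off-diagonal block of a sample covariance, and [17] applies.

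***Accuracy for the distance and for each angle.*** Take $\epsilon\le1/4$. With the frames (1), define
$$Y^{\rm c}=U_1U_1^\top U_0,\qquad Y^{\rm s}=U_0-Y^{\rm c}.$$
These matrices are holomorphic in $Z$ and $K$-Lipschitz in both norms. At $Z=0$ they are real, with singular values $\cos\theta_i$ and $\sin\theta_i$. They satisfy
$$M=(Y^{\rm c})^\top Y^{\rm c}=1-(Y^{\rm s})^\top Y^{\rm s}.$$

*Proof of Theorem 2(c).* If $\epsilon$ is small in terms of $s_*$, then $\|M(Z)-M(0)\|\le s_*^2/2$. So $\ln\det M$ is holomorphic and $\|M^{-1}\|\le2/s_*^2$. Moreover
$$d\ln\det M=-2\operatorname{tr}\big[M^{-1}(Y^{\rm s})^\top dY^{\rm s}\big].$$
Since $\sum_i\sin^2\theta_i\le2PD$, we have $\|Y^{\rm s}\|_F^2\le KP(D+\epsilon^2)$. By (3),
$$\mathbb E\Big|-\frac{\ln\det M}{2P}-D\Big|^2\le\frac{K}{s_*^4}\,\frac{D+R/n}{Pn}.$$
Take real parts, and use (2) and Markov's inequality. ∎

For the angles, let $Y$ be either $Y^{\rm c}$ or $Y^{\rm s}$. Write $Y(0)=J\Sigma$, with $J$ a real $N\times P$ isometry and $\Sigma\ge0$ real symmetric. Put $Y'=Y-Y(0)$, so that $\|Y'\|\le K\epsilon$. Then
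$$Y^\top Y=(\Sigma+A)^\top(\Sigma+A)+B,\qquad A=J^\top Y',\quad B=Y'^\top(1-JJ^\top)Y'. \tag{5}$$

**Lemma 2.** *The variable $\xi=\sigma+\|A\|+\|B\|^{1/2}$ satisfies $\Pr(\xi>Ku\sigma)\le e^{-u^2P}$ for $u\ge1$. Consequently $\mathbb Ee^{4t\xi}\le Ke^{Kt\sigma}$ for $0\le t\sigma\le P$.*

*Proof.* For real unit vectors $x,y\in\mathbb R^P$, the functions $x^\top Ay$ and $x^\top By$ are holomorphic and vanish at $0$. Their gradients are at most $K$ and $K\epsilon$. Apply (4) on a $1/4$-net of the sphere with at most $9^P$ points. With probability at least $1-e^{-u^2P}$,
$$\|A\|\le Ku\sqrt{P/n},\qquad\|B\|\le Ku\epsilon\sqrt{P/n}.$$
Now $\sqrt{P/n}\le\sigma$ and $\epsilon\sqrt{P/n}=K_1\sigma^2$. This gives the tail bound, and integrating it gives the exponential moment. ∎

The gain over the uncorrected angles comes from $B$. With an adjoint in place of the transpose, $B$ would have a nonzero mean, which can be of order $R/n$.

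*Proof of Theorem 2(a).* We first show that $O_0$ in (2) is nearly real. Write its polar decomposition as $O_0=SO$, with $S>0$ and $O$ unitary. Since $O_0=(O_0^\top)^{-1}=\bar S^{-1}\bar O$, uniqueness shows that $O$ is real and $\bar S=S^{-1}$.

Let $H=U_0^\dagger U_0$, so that $H\ge1/2$. The matrix $\hat U_0^\dagger\hat U_0=O^\top SHSO$ is real by construction. Hence $S^2HS^2=\bar H$. Testing this identity on the eigenvectors of $S$ gives
$$\|S^4-1\|\le4\|\operatorname{Im}H\|.$$

The matrix $\operatorname{Im}H$ has mean zero, because $Z$ and $\bar Z$ have the same law. It is $K\epsilon$-Lipschitz, because $H$ is built from $Z_0^\dagger Z_0$, $Z_0^\top Z_0$ and the conjugate of the latter. Gaussian concentration and the same net give $\|\operatorname{Im}H\|\le K\sigma^2$ with probability $1-\alpha$. On this event,
$$\|O\hat MO^\top-M\|=\|S^{-1}MS-M\|\le K\sigma^2 .$$

By Lemma 2 we may also assume $\xi\le K\sigma$. By (5), $\operatorname{Re}(Y^\top Y)$ is then within $K\sigma^2$ of $(\Sigma+\operatorname{Re}A)^\top(\Sigma+\operatorname{Re}A)$. Apply Weyl's inequalities for eigenvalues and for singular values, together with $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. The two choices of $Y$ give
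$$|\cos\tilde\theta_i-\cos\theta_i|\le K_2\sigma,\qquad|\sin\tilde\theta_i-\sin\theta_i|\le K_2\sigma \tag{6}$$
for all $i$, with $K_2$ depending only on $\alpha$. These imply (a). ∎

***Accuracy for the distribution of angles.*** For $x\in[0,1]^P$, let $\varphi_x(t)=P^{-1}\sum_i\cos(tx_i)$. Put
$$\hat\varphi(t)=\frac1P\operatorname{tr}\cos\big(t\sqrt{\hat M}\big),\qquad m=\frac{c_1\ln(2P)}{\sigma},$$
where $c_1\le1$ is a small constant. The cosine is a power series in $\hat M$, so no square root has to be chosen.

Among nonincreasing $x\in[0,1]^P$ with $|x_i-\cos\tilde\theta_i|\le K_2\sigma$, let $\hat x$ minimize
$$\mathcal J(x)=\int_0^m|\varphi_x(t)-\hat\varphi(t)|^2\,\frac{dt}{t^2}.$$
Define a nondecreasing vector $\hat y$ in the same way from $1-\hat M$ and $\sin\tilde\theta_i$. The estimator is $\hat\theta_i=\arg(\hat x_i+\mathrm i\hat y_i)$, with $\arg0=0$.

The frequency $m$ can lie beyond $1/\sigma$. The next lemma controls how the noise is amplified there, although $\hat M$ is not normal.

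**Lemma 3.** *Let $x^*$ be the vector of singular values of $Y(0)$. For $0\le t\sigma\le P$,*
$$\mathbb E\Big|\frac1P\operatorname{tr}\cos\big(t\sqrt{Y^\top Y}\big)-\varphi_{x^*}(t)\Big|^2\le\frac{Kt^2\sigma^2}{P^2}\,e^{Kt\sigma}.$$

*Proof.* Let $\Psi(t)=\sin(t\sqrt{Y^\top Y})/\sqrt{Y^\top Y}$, again defined by its series. Then
$$d\operatorname{tr}\cos\big(t\sqrt{Y^\top Y}\big)=-t\operatorname{tr}\big[(Y\Psi)^\top dY\big].$$
We bound $Y\Psi$ by an energy estimate. For a unit vector $v\in\mathbb C^P$, set $\psi=\Psi(t)v$ and $\chi=(\Sigma+A)\psi$. By (5),
$$\ddot\psi=-(\Sigma+A^\top)\chi-B\psi,\qquad\dot\chi=(\Sigma+A)\dot\psi .$$
The energy $\mathcal E=|\dot\psi|^2+|\chi|^2+\xi^2|\psi|^2$ equals 1 at $t=0$. The terms containing $\Sigma$ cancel in its derivative, which leaves
$$\dot{\mathcal E}\le4\xi|\dot\psi||\chi|+4\xi^2|\dot\psi||\psi|\le4\xi\mathcal E .$$
Since $\xi\ge\sigma$ and $\epsilon\ge\sigma$,
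$$|Y\psi|\le|\chi|+K\epsilon|\psi|\le K(\epsilon/\sigma)e^{2t\xi}.$$
Thus $\|Y\Psi\|_F^2\le KP(\epsilon/\sigma)^2e^{4t\xi}$. By (3) and Lemma 2, the expectation in the statement is at most $Kt^2\epsilon^2e^{Kt\sigma}/(nP\sigma^2)$. Finally, $\epsilon^2/n=K_1^2\sigma^4/P$. ∎

*Proof of Theorem 2(b).* Take $Y=Y^{\rm c}$. Choose $c_1$ so that the exponential in Lemma 3 is at most $\sqrt{2P}$ at $t=m$. Integrating in $t$ and using Markov's inequality gives $\mathcal J(x^*)\le K\sigma P^{-3/2}$ outside the discarded events. By (6), $x^*$ is allowed in the minimization. Therefore
$$\int_0^m|\varphi_{\hat x}-\varphi_{x^*}|^2\,\frac{dt}{t^2}\le K\sigma P^{-3/2},\qquad\max_i|\hat x_i-x_i^*|\le2K_2\sigma. \tag{7}$$

Let $F_x$ be the distribution function of the uniform measure on the $2P$ points $\pm x_i$, and let $h=F_{\hat x}-F_{x^*}$. Both vectors are ordered, so $\|h\|_1=P^{-1}\sum_i|\hat x_i-x_i^*|$. The Fourier transform of $h$ has modulus $|\varphi_{\hat x}-\varphi_{x^*}|/|t|$. By (7), $h$ vanishes outside a set $I$ of length at most $KP\sigma$.

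Let $k$ be the probability density proportional to $[\sin(mu/4)/u]^4$. Its Fourier transform is supported in $[-m,m]$, and its first absolute moment is at most $K/m$. Convolution with $k$ therefore moves any distribution function by at most $K/m$ in $L^1$. By Cauchy–Schwarz on $I$, Plancherel's identity and (7),
$$\|h\|_1\le\frac Km+|I|^{1/2}\|h*k\|_2\le\frac Km+K\sigma P^{-1/4}\le\frac{K\sigma}{\ln(2P)} .$$

The same argument applies to $Y^{\rm s}$ and $\hat y$. To conclude, note that
$$|\hat\theta_i-\theta_i|\le\frac\pi2\big(|\hat x_i-\cos\theta_i|+|\hat y_i-\sin\theta_i|\big).\qquad∎$$

***Limits on any measurement.*** We prove Theorem 3. Constants are now absolute.

We use the usual comparison of two priors. Suppose their data laws are within $1/7$ in total variation. Suppose also that two parameter sets, of respective prior masses $1$ and at least $0.9$, have target values at least $2\eta$ apart. Every test then has error probabilities summing to at least $6/7$. So every estimator errs by at least $\eta$, for some parameter, with probability at least $(6/7-0.1)/2>1/3$.

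*Reduction to white noise.* Let $n\ge R$ and $d=\lfloor R/2\rfloor$, so that $d\ge Q$ and $d\ge R/3$. Let $\mathbf C_1$ be the projector on a fixed $Q$-dimensional space $V_1$. Choose subspaces $\mathbb R^P\subset V_1$ and $\mathbb R^d\subset V_1^\perp$. For a real $d\times P$ matrix $\Xi$ with $\|\Xi\|\le\sqrt n$, let the returns of window 0 be
$$r=\big(f,\ \tau\Xi f+\sqrt{1-g}\,f'\big)\in\mathbb R^P\oplus\mathbb R^d,\qquad\tau=\frac1{10\sqrt T},$$
where $f$ and $f'$ are independent standard Gaussian vectors.

A singular value $x$ of $\Xi$ contributes to $\mathbf C_0$ the block
$$\begin{pmatrix}1&t\\t&t^2+1-g\end{pmatrix},\qquad t=\tau x\le g/10 .$$
Its determinant is $1-g$ and its larger eigenvalue is at least 1. The remaining eigenvalues of $\mathbf C_0$ are $1-g$ or $0$, and its rank is at most $R$. So the pair is admissible. The corresponding principal angle obeys $\tan2\theta=2t/(g-t^2)$. Hence $\theta(0)=0$ and
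$$\frac1{11\sqrt n}\le\frac{d\theta}{dx}\le\frac1{9\sqrt n},\qquad\frac{\|\Xi\|_F^2}{242\,Pn}\le D\le\frac{\|\Xi\|_F^2}{81\,Pn}. \tag{8}$$
All angles are at most $1/9$, so $s_P\ge1/2$.

Let $\mathbf F$ be the $P\times2T$ matrix of the vectors $f$. Its law does not depend on $\Xi$, and $\|\mathbf F\|\le7\sqrt T$ except with probability $e^{-10}$. On this event $\tau^2\mathbf F^\top\mathbf F\le1-g$. The second block of the data can then be simulated from $\Xi+\Gamma$, where $\Gamma$ is a standard Gaussian $d\times P$ matrix. To do so, take $\tau(\Xi+\Gamma)\mathbf F$ and add independent Gaussian rows of covariance $(1-g)-\tau^2\mathbf F^\top\mathbf F$. It therefore suffices to find priors under which the laws of $\Xi+\Gamma$ are within $1/8$.

*Parts (a) and (b).* Put $b=(dP)^{1/4}/4$ and let $k\le\lceil P/2\rceil$. Consider
$$\Xi=\sum_{i\le k}x_iu_iv_i^\top,$$
where $(u_i)$ and $(v_i)$ are independent uniform orthonormal frames. The $x_i$ are independent of the frames and of each other, with common law $\mu_0$ or $\mu_1$ on $[0,b]$. We claim that if the moments of order $2j$ agree for all $j<\ell$, then the two laws of $\Xi+\Gamma$ are within $k8^{-\ell}$.

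Change the law of one $x_i$ at a time, conditioning on the other $k-1$ triples and subtracting their contribution. The vectors $u_i,v_i$ are then uniform on the unit spheres of spaces of dimensions $d'\ge d/2$ and $P'\ge P/2$. Let $\mathcal L_x$ be the likelihood ratio of $x_i=x$ against pure noise. With independent copies $u',v'$ of $u,v$, its inner products under pure noise are
$$\mathbb E[\mathcal L_x\mathcal L_y]=\mathbb E\,e^{xy\langle u,u'\rangle\langle v,v'\rangle}=\sum_{j\ge0}\gamma_j(xy)^{2j},$$
where
$$0\le\gamma_j\le\frac{((2j-1)!!)^2}{(2j)!\,(d'P')^j}\le\Big(\frac4{dP}\Big)^j .$$
The squared $L^2$ norm of $\int\mathcal L_x\,d(\mu_0-\mu_1)$ is thus at most $\sum_{j\ge\ell}64^{-j}$. Each replacement costs at most $8^{-\ell}$ in total variation, which proves the claim.

Take $k=\ell=1$, $\mu_0=\delta_0$ and $\mu_1=\delta_b$. By (8), the two values of $\theta_P$ differ by at least $c\sigma$. This proves (a), and also (b) when $P<80$.

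For $P\ge80$, take $k=\lceil P/2\rceil$, and let $\ell$ be the smallest even integer with $8^\ell\ge8P$. For $\nu=0,1$, let $\mu_\nu$ be the law of
$$b\,\Big|\cos\frac{\pi(j+\nu/2)}{\ell}\Big|,\qquad j\text{ uniform in }\{0,\dots,\ell-1\}.$$
Even moments of order below $2\ell$ agree, since they are grid averages of trigonometric polynomials of degree below $\ell$ in the doubled angle. The total variation distance is therefore at most $1/8$.

Under the first prior, all singular values of $\Xi$ lie in the support of $\mu_0$, which contains 0. At least half the mass of $\mu_1$ lies at points $b\cos\omega$ with $\pi/4\le\omega\le\pi/2$. These points are at distance at least $2b\sin(\pi/8)\sin(\pi/(4\ell))\ge cb/\ell$ from the support of $\mu_0$. Under the second prior, at least $k/4$ of the $x_i$ are such points, except with probability $4/k\le0.1$ by Chebyshev's inequality. By (8), the average distance between the two angle vectors is then at least $c\sigma/\ell$. This proves (b).

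*Part (c).* Let $J$ be a fixed $d\times P$ isometry and $x=\sqrt{nD_*}\in[1,\sqrt n]$. Compare $\Xi=xJ$ with $\Xi=\big(x-1/(4\sqrt P)\big)J$. The means are $1/4$ apart in Frobenius norm, so the laws are within $1/8$. By (8), both values of $D$ are at most $D_*$, and they differ by at least
$$\frac{cx}{n\sqrt P}=c\sqrt{\frac{D_*}{Pn}} .$$

Next compare $\Xi=0$ with a matrix of independent symmetric entries $\pm\beta$, where $\beta^2=1/(4\sqrt{dP})$. The chi-square divergence is $\cosh(\beta^2)^{dP}-1\le e^{1/32}-1$, so the laws are again within $1/8$. Here $\|\Xi\|_F^2=\sqrt{dP}/4\le n$. By (8), the second prior has $c\sqrt{R/P}/n\le D\le D_*$. The larger of the two separations gives (c).

*Part (d).* Now let $d=\lfloor R\rfloor-Q+1\ge\max(2,R/2)$. Let $\mathbf C_w$ be the identity on the first $p-1$ coordinates, with $p=P$ or $Q$. On the $d$ coordinates that follow the first $Q-1$, let it be $(1-g)+g\,u_wu_w^\top$, with $u_w$ a unit vector. Let it vanish elsewhere. The pair is admissible, and $\theta_P$ is the angle between the lines through $u_0$ and $u_1$.

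Take both vectors uniform, either equal or orthogonal. Compare each mixture with the model in which the terms $g\,u_wu_w^\top$ are removed. With $\beta=g/(1-g)\le1/2$ and primes denoting an independent copy, Gaussian integration and Cauchy–Schwarz give
$$1+\chi^2=\mathbb E\prod_w\big(1-\beta^2\langle u_w,u_w'\rangle^2\big)^{-T}\le\mathbb E\,e^{9n\langle u_0,u_0'\rangle^2}\le(1-18n/d)^{-1/2}.$$
For $n\le cR$, the two mixtures are therefore within $1/7$. They have $\theta_P=0$ and $\theta_P=\pi/2$, which proves (d). ∎

In summary, the true overlap spectrum and distance of [2] can be measured at optimal rates for subspaces of any dimension, provided the returns are Gaussian, the spectra have a gap, and $n$ exceeds a constant times $R$. By Theorem 3(d), the last condition is necessary for the largest angle. We have not determined the sharp constants, the average accuracy when $n\ll R$, or the rates for non-Gaussian returns, where the circle symmetry is generally lost.
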